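# SEPARABLE SIMPLEX-STRUCTURED MATRIX FACTORIZATION: HOW MANY COLUMNS DOES IT TAKE TO BEAT THE ε/κ ERROR?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In separable simplex-structured matrix factorization, the $r$ columns of an $m$-by-$r$ matrix $W$ must be found among noisy mixtures of these columns. Gillis showed that a combinatorial model recovers each of them with error $O(\epsilon/\kappa)$, where $\epsilon$ is the noise level and $\kappa$ is the conditioning of $W$. We determine how far this can be improved by returning $s\ge r$ columns, or by measuring the error over all columns together. We assume $\epsilon\le\kappa/16$, $\kappa\le1/32$ and $2\le r\le(8\kappa)^{-(m-1)/2}$. For $r\le 2^{m-1}$ and any $n>r$ polynomial in $r$, we construct a matrix with $n$ columns from which not even one column can be discarded without risking an error of order $\epsilon/\kappa$. More generally, we find the minimax error for every $s$, up to absolute constants if $r\le2^{m-1}$ and up to constants depending on $m$ otherwise. A polynomial-time algorithm attains it. Finally, for fixed $m$ and $r\ge3$, the worst-case sum of the $r$ errors of the combinatorial model has order $\epsilon\min(r/\kappa,\kappa^{-m/2})$, and no estimator achieves a smaller order.

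***Index Terms*—** nonnegative matrix factorization, separability, robustness to noise, minimax lower bounds, data reduction

## 1. INTRODUCTION

Let $\Delta^r=\{h\in\mathbb R^r \mid h\ge0,\ \sum_k h_k\le1\}$. Separable simplex-structured matrix factorization (separable SSMF) approximates a data matrix by a product $WH$, where $W$ consists of $r$ data columns and the columns of $H$ lie in $\Delta^r$. It contains separable nonnegative matrix factorization, which is used to find pure pixels in hyperspectral images and anchor words in documents.

**Problem statement** We use the noise model of Gillis [1]. Norms are Euclidean unless indicated, and logarithms are in base two.

**Assumption 1.** *The input is $\tilde X=X+N\in\mathbb R^{m\times n}$ with $X=WH$, where:*

*(i) $W=[w_1,\dots,w_r]$ satisfies $\max_k\|w_k\|=1$, and each $w_k$ is at distance at least $\kappa$ from the convex hull of the origin and the other columns of $W$;*

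*(ii) the columns of $H$ lie in $\Delta^r$, and there are indices $a_1,\dots,a_r$, called anchors, with $H(:,a_k)=e_k$;*

*(iii) every column of $N$ has norm at most $\epsilon$.*

Throughout the paper, the parameters satisfy

$$m\ge2,\qquad 0<\kappa\le\tfrac1{32},\qquad 0<\epsilon\le\tfrac{\kappa}{16},\qquad 2\le r\le(8\kappa)^{-(m-1)/2}. \tag{1}$$

The last upper bound is automatic if $r\le2^{m-1}$. For fixed $m$, it is within a constant factor of the largest possible $r$ (Lemma 3).

The error of an index set $\mathcal K$ is

$$q(\mathcal K)=\max_{k}\min_{i\in\mathcal K}\|w_k-\tilde x_i\|.$$

For $s\ge r$, let $\delta^*(s)$ be the infimum of the worst-case error over all deterministic rules that return at most $s$ indices. The worst case is over all inputs satisfying Asm. 1, with any $n$. The rules may know $r$, $\kappa$ and $\epsilon$, and their running time is unrestricted.

**Algorithms and known bounds** Earlier work falls into three groups.

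1. *Selecting $r$ columns.* In the $\ell_1$ version of the problem, error $O(\epsilon/\kappa)$ is achievable in polynomial time. This was shown for $\epsilon=O(\kappa^2)$ in [2] and for $\epsilon<\kappa/100$ in [3, Theorem 2.7]. Under Asm. 1, the combinatorial model of [1] achieves $q\le8\epsilon/\kappa+\epsilon$ for $\epsilon<\kappa/4$.

2. *Selecting more columns.* Combinatorial and convex models are expensive, so they are often run on a shortlist of columns [4, 5]. Recently, Mizutani [6] analyzed shortlists that generate the same cone as the data. For $W$ of full column rank and small noise, he bounds their $\ell_1$ error by $O(\epsilon/\min_{\|x\|_1=1}\|Wx\|_1)$. This bound does not decrease with the length of the list.

3. *Lower bounds.* Tight examples are known for particular methods, such as the successive projection algorithm [7] and the combinatorial model [1, Theorem 3]. In the latter example a single column is wrong, and one extra index removes the factor $1/\kappa$.

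These results do not say whether a somewhat longer list always removes this factor, or whether many columns can be wrong at once. We know of no earlier lower bound on $\delta^*(s)$ for $s>r$ other than $\delta^*(s)\ge\epsilon$.

**Outline of the paper and contribution** We answer both questions. Define

$$\delta_1(s)=\frac\epsilon\kappa\, s^{-1/d}\rho_d,\quad\text{where}\quad \rho_j=\sqrt{\frac{\log(2r/j)}{j}},\quad d=\min\{m-1,\ r-1,\ \lceil\log s\rceil\},$$

and

$$\delta_2(s)=\min\left\{\frac\epsilon\kappa,\ \ \frac\epsilon\kappa\max_{1\le j\le m-1}\Big(\frac{R_j}{s-r+1}\Big)^{1/j},\ \ s^{-\frac1{m-1}}\right\},\quad\text{where}\quad R_j=\min\big\{r,\ \kappa^{-\frac{m-1-j}{2}}\big\}.$$

For an estimate $\hat W$ with $r$ columns and $1\le p\le\infty$, let $D_p(W,\hat W)$ be the $\ell_p$ norm of the vector $(\|w_k-\hat w_{\pi(k)}\|)_k$, minimized over permutations $\pi$. Table 1 lists our results. Its first two rows together cover all of (1).

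| criterion | range | minimax order | constants | Theorems |
|---|---|---|---|---|
| $q$, with $s$ columns | $r\le2^{m-1}$ | $\epsilon+\delta_1(s)$ | absolute | 1 and 4 |
| $q$, with $s$ columns | $r\ge2m-1$ | $\epsilon+\delta_2(s)$ | depend on $m$ | 2 and 5 |
| $D_p$, with $r$ columns | $r\ge3$ | $\frac\epsilon\kappa\min\{r,\kappa^{1-m/2}\}^{1/p}$ | depend on $m$ | 3 and 6 |

**Table 1**. Matching upper and lower bounds under Asm. 1 and (1).

When $r\le2^{m-1}$, lists of length polynomial in $r$ gain only a constant factor over the bound of [1], even if they contain all columns but one.

In low dimension the bound can be improved substantially. In the plane, $s$ columns give error $O\big(\epsilon+\frac{\epsilon}{\kappa(s-r+1)}\big)$. Moreover, the errors of the combinatorial model on all $r$ columns add up to $O(\epsilon/\kappa)$, the order that [1] proves for each column separately.

Section 2 describes the algorithms, Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

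## 2. COMBINATORIAL FORMULATION AND SHORTLISTS

The combinatorial model of [1] is

$$\min_{|\mathcal K|=r}f(\mathcal K),\qquad f(\mathcal K)=\max_i\min_{z\in\Delta^r}\|\tilde x_i-\tilde X(:,\mathcal K)z\|. \tag{2}$$

With $\tilde W=[\tilde x_{a_1},\dots,\tilde x_{a_r}]$, the triangle inequality gives

$$\|\tilde x_i-\tilde WH(:,i)\|\le2\epsilon\quad\text{for all }i, \tag{3}$$

so the optimal value of (2) is at most $2\epsilon$ [1, Lemma 1].

To produce lists, we combine a variant of the robust loner test of [2, 3] with the farthest-point rule of Gonzalez [8]. What is new is the analysis as a function of $s$. Let $\tilde P$ be the convex hull of the origin and the columns of $\tilde X$.

**Algorithm 1** (input: $\tilde X$, $\epsilon$, $s$).

1. Write $i\to l$ if $\tilde x_i$ is within distance $2\epsilon$ of $\frac12\tilde x_l+\frac12\tilde P$.
2. Call $l$ a *candidate* if $\tilde x_l$ is at distance more than $2\epsilon$ from $\operatorname{conv}(\{0\}\cup\{\tilde x_i\mid i\not\to l\})$.
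3. Select any candidate. Repeatedly add the candidate whose column is farthest from the selected columns, until $s$ are selected or none is left.

The first two steps solve $n^2+n$ convex quadratic programs, so the algorithm runs in polynomial time.

**Notation** Let $B^j$ be the unit ball of $\mathbb R^j$, let $\omega_j$ be its volume, and let $B=B^m$. A set is *$\delta$-separated* if its points are pairwise at least $\delta$ apart.

Put $w_0=0$ and $P=\operatorname{conv}(w_0,\dots,w_r)$. For $k\ge1$, let $u_k$ be the unit vector pointing to $w_k$ from its nearest point in $\operatorname{conv}\{w_l\mid 0\le l\le r,\ l\ne k\}$. The affine function $\psi_k(x)=u_k^T(w_k-x)$ satisfies

$$\psi_k(w_l)\ge\kappa\quad(l\ne k),\qquad \psi_k(Wh)\ge(1-h_k)\kappa\quad(h\in\Delta^r). \tag{4}$$

Let $C_k=\{u\mid u^T(w_k-x)\ge0\text{ for all }x\in P\}$ be the normal cone of $P$ at $w_k$. It contains $u_k$. Define

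$$U_k=\{z\mid |u^Tz|\le\|u\|\text{ for all }u\in C_k\},\qquad M_k=P\cap(w_k+8\epsilon U_k).$$

The set $U_k$ is convex and symmetric, and it contains $B$. On $M_k$ we have $0\le\psi_k\le8\epsilon$.

## 3. ROBUSTNESS TO NOISE OF THE TWO METHODS

The first lemma reduces the analysis of Algorithm 1 to a covering problem.

**Lemma 1.** *Under Asm. 1 and (1), if $s$ balls of radius $\rho$ cover $\bigcup_kM_k$, then Algorithm 1 achieves $q\le2\rho+3\epsilon$.*

*Proof.* We first show that each anchor $a_k$ is a candidate. If $H(k,i)\ge\frac12$, then $H(:,i)\in\frac12e_k+\frac12\Delta^r$, so $i\to a_k$ by (3). By (4), we therefore have $\psi_k\ge\kappa/2-\epsilon$ on the convex hull used to test $a_k$. Since $\psi_k(\tilde x_{a_k})\le\epsilon$, the distance in that test is at least $\kappa/2-2\epsilon>2\epsilon$.

Now let $l$ be any candidate. By (3), the hull used to test $l$ cannot contain all the anchor columns, so $a_k\to l$ for some $k$. Removing the noise gives $\|w_k-\frac12x_l-\frac12x\|\le4\epsilon$ for some $x\in P$. Hence, for $u\in C_k$,

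$$u^T(w_k-x_l)+u^T(w_k-x)\le8\epsilon\|u\|.$$

Both terms on the left are nonnegative, so $x_l\in M_k$.

The noisy candidate columns are thus covered by $s$ balls of radius $\rho+\epsilon$. If one of them were farther than $2(\rho+\epsilon)$ from all selected columns, the farthest-point rule would give $s+1$ candidates pairwise farther apart than $2(\rho+\epsilon)$. This is impossible. Applying this to the anchors proves the lemma. □

The second lemma places the solutions of (2) in the same sets.

**Lemma 2.** *Under Asm. 1 and (1), any $\mathcal K$ with $|\mathcal K|=r$ and $f(\mathcal K)\le2\epsilon$ can be ordered as $i_1,\dots,i_r$ so that $x_{i_k}\in M_k$ for all $k$.*

*Proof.* Put $x_0=0$ and $H(:,0)=0$. Fix $k$. Since $\tilde x_{a_k}$ is fitted within $2\epsilon$, there are convex weights $z_i$, $i\in\mathcal K\cup\{0\}$, with $\|w_k-\sum_iz_ix_i\|\le4\epsilon$. Hence

$$\sum_iz_i\,u^T(w_k-x_i)\le4\epsilon\|u\|\quad\text{for }u\in C_k, \tag{5}$$

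and all terms are nonnegative. Taking $u=u_k$ and using (4) gives $\sum_iz_i(1-H(k,i))\le\frac14$. So some $i_k\in\mathcal K$ has $H(k,i_k)\ge\frac34$.

The indices $i_1,\dots,i_r$ are distinct, so they exhaust $\mathcal K$. It follows that $H(k,i)\le\frac14$ for the other indices $i$ in the sum, and hence $z_{i_k}\ge\frac23$. Now (5) gives $0\le u^T(w_k-x_{i_k})\le6\epsilon\|u\|$ for all $u\in C_k$. □

**High dimension** Suppose that $r\le2^{m-1}$, so that $\log r\le d\le r-1$. For every fixed $\alpha\ge1$ there is $c_\alpha>0$ such that

$$\delta_1(s)\ge c_\alpha\,\epsilon/\kappa\quad\text{for } r\le s\le r^\alpha. \tag{6}$$

Indeed, $s^{-1/d}\ge2^{-\alpha}$. Also $d\le(\alpha+1)\log r$, so $\log(2r/d)\ge\max\{1,\frac d{\alpha+1}-\log d\}$, which is at least a positive multiple of $d$.

We use the following theorem of Carl [9]. There is an absolute constant $C_0$ such that, for $1\le j\le r$, the symmetric convex hull of any $r$ points of a Euclidean unit ball can be covered by $2^{j-1}$ balls of radius $C_0\rho_j$.

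**Theorem 1.** *Under Asm. 1 and (1), with $r\le2^{m-1}$ and $s\ge r$, Algorithm 1 achieves $q\le C(\epsilon+\delta_1(s))$ for an absolute constant $C$.*

*Proof.* Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}(W)\cap u_k^\perp$. This space has dimension at most $\min(m,r)-1$, since $u_k\in\operatorname{span}(W)$. Let $G_k$ be the convex hull of the origin and the $r$ points $\frac12\Pi_k(w_l-w_k)\in B$, where $0\le l\le r$ and $l\ne k$. If $h\in\Delta^r$ and $Wh\in M_k$, then $1-h_k\le8\epsilon/\kappa$ by (4). Therefore

$$M_k\subseteq w_k+\tfrac{16\epsilon}\kappa G_k+8\epsilon B.$$

By Lemma 1, it suffices to cover each $G_k$ by at most $s/r$ balls of radius $O(s^{-1/d}\rho_d)$.

If $s<r^2$, one unit ball suffices, by (6).

If $r^2\le s\le12^d$, apply Carl's theorem with $j=\lceil d/2\rceil$. The number of balls is at most $2^{(d-1)/2}\le\sqrt s\le s/r$. Their radius is at most $2C_0\rho_d\le24C_0s^{-1/d}\rho_d$.

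If $s>12^d$, then $d=\min(m,r)-1$. Cover $G_k$ by $2^{d-1}$ balls of radius $C_0\rho_d$ within the range of $\Pi_k$. Cover each of them by at most $(3/\tau)^d$ balls of radius $\tau C_0\rho_d$, where $\tau=12s^{-1/d}<1$. This uses at most $s2^{-d}\le s/r$ balls. □

**Fixed dimension** In low dimension, the sets $M_k$ cannot all be large. To measure them, put $S_k=\frac\kappa4(U_k\cap u_k^\perp)$. For $z\in U_k$, the vector $(u_k^Tz)u_k$ lies in $B\subseteq U_k$, so $z-(u_k^Tz)u_k\in2U_k$. Thus

$$M_k\subseteq w_k+\tfrac{64\epsilon}\kappa S_k+8\epsilon B. \tag{7}$$

For every unit vector $v$, (4) gives $u_k+\frac\kappa2v\in C_k$. Hence any $z\in S_k$ satisfies $\frac\kappa2\|z\|\le\frac\kappa4(1+\frac\kappa2)$, and so $S_k\subseteq\frac23B$.

Since $S_k$ has zero volume, Steiner's formula [10, Chapter 4] reads

$$\operatorname{vol}(S_k+\tau B)=\omega_m\sum_{j=0}^{m-1}\nu_{kj}\,\tau^{m-j},\qquad \nu_{k0}=1. \tag{8}$$

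The coefficients are normalized intrinsic volumes. They are nonnegative and monotone under inclusion, so $\nu_{kj}\le\binom mj$.

The next lemma bounds their sums. Its proof uses the device of Dudley [11] and of Bronshteyn and Ivanov [12] of pushing boundary points outward along their normals. The sets $S_k$ resemble Macbeath regions, whose number is bounded in terms of their volume in [13]. Here we need every intrinsic volume.

**Lemma 3.** *If $W$ satisfies Asm. 1(i) with $\kappa\le\frac1{32}$, then $\sum_k\nu_{kj}\le m3^mR_j$ for $0\le j\le m-1$. In particular, $r\le m3^m\kappa^{-(m-1)/2}$.*

*Proof.* Let $k,l\ge1$ be distinct and put $\gamma=\kappa/\psi_k(w_l)\le1$. For $0\le i\le r$ with $i\ne l$,

$$(u_l+\gamma u_k)^T(w_l-w_i)\ge\kappa+\gamma\big(\psi_k(w_i)-\psi_k(w_l)\big)\ge0.$$

So $u_l+\gamma u_k\in C_l$, and this vector has norm at most two. For $z\in S_l$ we obtain $\gamma|u_k^Tz|\le\kappa/2$, that is, $|u_k^Tz|\le\psi_k(w_l)/2$. Consequently,

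$$\psi_k=0\ \text{ on } w_k+S_k,\qquad \psi_k\ge\kappa/2\ \text{ on } w_l+S_l. \tag{9}$$

For $x\in w_k+S_k$ and $y\in w_l+S_l$, it follows that

$$\|(x+u_k)-(y+u_l)\|^2\ge4(u_k-u_l)^T(x-y)=4\big(\psi_k(y)+\psi_l(x)\big)\ge4\kappa.$$

The open $\sqrt\kappa$-neighborhoods of the sets $w_k+u_k+S_k$ are therefore disjoint.

Let $\Omega=\operatorname{conv}\bigcup_k(w_k+S_k)\subseteq\frac53B$. By (9), every point of $w_k+u_k+S_k$ is at distance exactly one from $\Omega$. So the neighborhoods lie in the shell of points whose distance to $\Omega$ is between $1-\sqrt\kappa$ and $1+\sqrt\kappa$. Each level surface in this shell bounds a convex subset of $3B$, and hence has area at most $m\omega_m3^{m-1}$. Therefore

$$\sum_k\operatorname{vol}(S_k+\sqrt\kappa B)\le m3^m\omega_m\sqrt\kappa .$$

Together with (8), this gives $\sum_k\nu_{kj}\le m3^m\kappa^{-(m-1-j)/2}$. We also have $\sum_k\nu_{kj}\le2^mr$. □

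**Theorem 2.** *Under Asm. 1 and (1), with $s\ge r$, Algorithm 1 achieves $q\le C(m)(\epsilon+\delta_2(s))$, where $C(m)$ depends only on $m$.*

*Proof.* We give one cover of $\bigcup_kM_k$ for each term of $\delta_2$ and apply Lemma 1. The first term follows from (7), with one ball for each $k$.

For the second, put $t=s-r+1$ and $\tau=\max_{1\le j\le m-1}(m^23^mR_j/t)^{1/j}$. Take a maximal $2\tau$-separated subset of each $S_k$. By (8) and Lemma 3, the total number of points is at most

$$\sum_k\frac{\operatorname{vol}(S_k+\tau B)}{\operatorname{vol}(\tau B)}\le r+m3^m\sum_{j=1}^{m-1}R_j\tau^{-j}<r+t=s+1.$$

By maximality and (7), $s$ balls of radius $128\tau\epsilon/\kappa+8\epsilon$ cover $\bigcup_kM_k$.

For the third, every point of $M_k$ is within $8\epsilon$ of the boundary of $P$ in $\mathbb R^m$, because $\psi_k\le8\epsilon$ there. This boundary is the image of the unit sphere under the nearest-point map onto $P$, which is 1-Lipschitz. The sphere is covered by $s$ balls of radius $O(s^{-1/(m-1)})$. □

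The case $j=1$ of Lemma 3 improves the guarantee for model (2) itself.

**Theorem 3.** *Under Asm. 1 and (1), every optimal solution $\mathcal K$ of (2) satisfies, for $1\le p\le\infty$,*

$$D_p\big(W,\tilde X(:,\mathcal K)\big)\le73\,(m3^mR_1)^{1/p}\,\frac\epsilon\kappa,\qquad R_1=\min\{r,\kappa^{1-m/2}\}.$$

*Proof.* Let $\ell_k=\max_{z\in S_k}\|z\|\le1$. The set $S_k$ contains a segment of length $2\ell_k$, so $\nu_{k1}\ge2\ell_k\omega_{m-1}/\omega_m\ge\ell_k$. Lemma 2 and (7) give

$$\|w_k-\tilde x_{i_k}\|\le(64\ell_k+9\kappa)\,\epsilon/\kappa .$$

This proves the case $p=\infty$. The case $p=1$ follows from Lemma 3, since $r\kappa\le R_1$ by (1). The other cases follow from $\|\xi\|_p\le\|\xi\|_1^{1/p}\|\xi\|_\infty^{1-1/p}$. □

## 4. MATCHING LOWER BOUNDS

Call a column of $\tilde X$ *plausible* if it equals a column of $W$ in some decomposition of $\tilde X$ that satisfies Asm. 1 with the given $r$, $\kappa$ and $\epsilon$. Suppose that $\tilde X$ has $s+1$ plausible columns that are $\delta$-separated. Then any $s$ vectors, whether data columns or not, miss one of them by at least $\delta/2$. In particular, $\delta^*(s)\ge\delta/2$.

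We also have $\delta^*(s)\ge\epsilon$, by taking $\tilde x_k=w_k+\epsilon e_1$ for any admissible $W$. It remains to construct matrices with many well-separated plausible columns.

As in [1, Theorem 3], the ambiguity comes from a vertex that lies slightly above a long face. We use faces of higher dimension, many of them at once, and a whole cloud of columns above each.

**Lemma 4.** *Assume (1). Let $F$ be a nonempty $\sqrt{2\kappa}$-separated set of $r-b$ unit vectors, and let $Q=\operatorname{conv}(F\cup\{0\})$. Let $c_1,\dots,c_b\in\frac45B$, let $\eta_1,\dots,\eta_b$ be unit vectors, and let $E=-E$ be a convex set orthogonal to every $\eta_i$. Suppose that, for each $i$:*

*(a) $c_i+E\subseteq Q$;*

*(b) $\eta_i^Tx\le\eta_i^Tc_i$ for all $x\in Q$, and for $x=c_l+\kappa\eta_l$ with $l\ne i$.*

*Let $Y\subseteq\frac{\epsilon}{2\kappa}E$ be finite. Let the columns of $\tilde X$ be the points of $F$ and of the clouds $c_i+\kappa\eta_i+Y$. Then the clouds lie in $\frac78B$. Moreover, $\tilde X$ satisfies Asm. 1 for every $W$ that consists of $F$ and one point from each cloud. In particular, all columns are plausible.*

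*Proof.* By (a) and symmetry, $E\subseteq B$. So cloud points have norm at most $\frac45+\frac1{32}+\frac1{32}<\frac78$.

Fix the points $c_i+\kappa\eta_i+y_i$ chosen for $W$. Each $v\in F$ has inner product at most $1-\kappa$ with the origin and with the other columns of $W$. By (b), the direction $\eta_i$ separates the $i$th chosen point from the origin and the other columns with margin $\kappa$. Hence Asm. 1(i) holds.

The columns of $W$ appear in $\tilde X$ without noise. For any other cloud point $c_i+\kappa\eta_i+y$, put $\mu=\epsilon/\kappa$ and $z=(y-(1-\mu)y_i)/\mu\in E$. Then

$$c_i+\kappa\eta_i+y=(1-\mu)(c_i+\kappa\eta_i+y_i)+\mu(c_i+z)+\epsilon\eta_i. \tag{10}$$

Since $c_i+z\in Q$, this equals $Wh$ for some $h\in\Delta^r$, plus noise of norm $\epsilon$. □

We need two standard packing facts.

**(P1)** A bounded subset of $\mathbb R^j$ of volume at least $\omega_j\rho^j$ contains a $\delta$-separated set of at least $(\rho/\delta)^j$ points. Indeed, the balls of radius $\delta$ around a maximal such set cover it.

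**(P2)** For a unit vector $e$, the cap $\{v\mid\|v\|=1,\ e^Tv\ge\sqrt3/2\}$ contains $r$ points that are $\frac12r^{-1/(m-1)}$-separated. To see this, apply (P1) to $\frac12B^{m-1}$ and lift the points to the sphere. By (1), the separation is at least $\sqrt{2\kappa}$.

**High dimension** Here one cloud suffices, placed above a face with few vertices and large volume. Polytopes of this kind are classical [14], and the resulting rate is that of the entropy numbers of the $\ell_1$ ball [15]. We include a construction for completeness.

**Theorem 4.** *Assume (1), $r\le2^{m-1}$ and $s\ge r$. There is a matrix with exactly $s+1$ columns, all plausible, that are pairwise at least $\delta_1(s)/14$ apart. Hence $\delta^*(s)\ge\max\{\epsilon,\delta_1(s)/28\}$.*

*Proof.* We first find a 1-separated set $G\subset\mathbb R^d$ of at most $r-1$ unit vectors, a point $c\in\frac12B^d$, and a symmetric convex set $E\subset\mathbb R^d$ such that

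$$c+E\subseteq\operatorname{conv}(G\cup\{0\}),\qquad \operatorname{vol}(E)\ge\omega_d(\rho_d/7)^d. \tag{11}$$

If $r\le3d$, take $G=\{e_1,\dots,e_d\}$ and let $c+E$ be the cube $[0,1/d]^d$, with center $c$. Since $\omega_d\le(2\pi e/d)^{d/2}$, $\rho_d^2\le(\log6)/d$ and $2\pi e\log6<49$, condition (11) holds.

If $r>3d$, let $\beta$ be the largest integer with $d3^\beta\le r-1$. Then $1\le\beta\le\log r\le d$. Split the coordinates into $g=\lceil d/\beta\rceil\le2d/\beta$ blocks of size at most $\beta$. In each block, take a maximal 1-separated set of unit vectors, and let $G$ be the union of these sets. Comparing volumes gives $|G|\le g3^\beta\le r-1$.

By maximality, every unit vector supported on one block has inner product at least $\frac12$ with some point of $G$. Every unit vector of $\mathbb R^d$ has a block of norm at least $1/\sqrt g$. Hence $\operatorname{conv}(G)$ contains $E=\frac1{2\sqrt g}B^d$, and we take $c=0$. As $r\ge4$, we have $2r/d<8\cdot3^\beta$. Thus $\rho_d^2\le5\beta/d\le10/g$, and (11) holds again.

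Now embed $\mathbb R^d$ in $e_m^\perp$. Complete $G$ to a set $F$ of $r-1$ vectors using (P2) with $e=-e_m$. Since $r\le2^{m-1}$, the set $F$ is $\frac14$-separated, and $\frac14\ge\sqrt{2\kappa}$. Lemma 4 applies with $b=1$, $c_1=c$ and $\eta_1=e_m$.

Put $\delta=\delta_1(s)/14$. By (P1) and (11), the set $\frac\epsilon{2\kappa}E$ contains $s$ points that are $\delta$-separated. Let $Y$ consist of $s-r+2$ of them. The resulting matrix has $s+1$ columns. The cloud is at distance at least $\frac18$ from $F$, and $\delta\le\frac18$ because $\rho_d\le\sqrt2$. So all columns are $\delta$-separated. □

By (6), any list of length at most $r^\alpha$ has worst-case error at least $c_\alpha\epsilon/(28\kappa)$.

Theorems 1 and 4 also give the cost of a prescribed gain. For $m\ge r$ and $\log s\le r^{3/4}$, the quantity $\delta_1(s)$ has order $\frac\epsilon\kappa\sqrt{\log r/\log s}$. So for $m\ge r$, a large absolute constant $C$ and $C\le\gamma\le\min\{r^{1/4},1/(C\kappa)\}$, the shortest list that guarantees error $\epsilon/(\gamma\kappa)$ has length $r^{\Theta(\gamma^2)}$.

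**Remark 1** (Full rank)**.** *The example does not depend on $W$ being rank deficient, provided $r$ more rows are allowed. Append $\kappa e_k\in\mathbb R^r$ to the $k$th vector of $F$, and $\kappa e_r$ to every cloud point. Each of the matrices $W$ in Lemma 4 then has $\sigma_{\min}(W)\ge\kappa$. The noise in (10) becomes at most $\sqrt3\epsilon$, and the largest column norm becomes $\sqrt{1+\kappa^2}$.*

**Remark 2** (Non-extreme columns are needed)**.** *Take $m=r=2$, $F=\{e_1\}$, $c_1=e_1/2$, $\eta_1=e_2$, $E=[-\frac12,\frac12]e_1$ and $Y=\{0,\pm\frac\epsilon{4\kappa}e_1\}$. The middle point of the cloud is plausible, but it is the average of two other columns. A rule that keeps only extreme points or extreme rays of the data therefore has worst-case error at least $\epsilon/(4\kappa)$, however many it keeps. Algorithm 1 achieves $O(\epsilon+\epsilon/(\kappa s))$ for these values of $m$ and $r$.*

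**Fixed dimension** We now arrange many faces around a cylinder. Fix $1\le j\le m-1$ with $r\ge2j+1$, and put

$$j'=m-1-j,\qquad\lambda=\frac1{\sqrt{8j}},\qquad b=\Big\lfloor\min\Big\{\frac r{2j+1},\,(4\kappa)^{-j'/2}\Big\}\Big\rfloor .$$

Then $b\ge1$ and $b\ge2^{-m-1}R_j$.

If $j'\ge1$, use (P1) to choose points $\bar v_1,\dots,\bar v_b\in B^{j'}$ that are $\sigma$-separated, where $\sigma=b^{-1/j'}\ge2\sqrt\kappa$. Lift them to unit vectors $v_i$ on the upper hemisphere of $\mathbb R^{j'+1}$. If $j'=0$, then $b=1$ and we take $v_1=1$.

Write $\mathbb R^m=\mathbb R^j\times\mathbb R^{j'+1}$. Let $F$ consist of

- the $2jb$ vectors $(\pm e_l,v_i)/\sqrt2$, for $1\le l\le j$ and $1\le i\le b$;
- $r-(2j+1)b$ *padding vectors*, taken from (P2) with $e=(e_1,0)$.

For arbitrary offsets $o_1,\dots,o_b\in\lambda B^j$, put

$$c_i=(o_i,v_i/\sqrt2),\qquad\eta_i=(0,v_i),\qquad E=\lambda B^j\times\{0\}. \tag{12}$$

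We check the hypotheses of Lemma 4. The first block of a padding vector has norm at least $\sqrt3/2$, and its second block has norm at most $\frac12$. Both blocks of the other vectors of $F$ have norm $1/\sqrt2$. The two groups are thus more than $\frac14$ apart, and each is $\sqrt{2\kappa}$-separated. Also $\|c_i\|^2\le\frac58<(\frac45)^2$.

Condition (a) holds because $\operatorname{conv}\{\pm e_l/\sqrt2\}$ contains $2\lambda B^j$. For (b), we have $\eta_i^Tx\le1/\sqrt2=\eta_i^Tc_i$ on $Q$, and for $l\ne i$,

$$\eta_i^T(c_l+\kappa\eta_l)\le(1/\sqrt2+\kappa)(1-2\kappa)\le1/\sqrt2 .$$

Neighboring faces may be closer to each other than the error we want to force. We keep their clouds apart by choosing the offsets at random.

**Theorem 5.** *Assume (1), $r\ge2m-1$ and $s\ge r$. Then $\delta^*(s)\ge c(m)(\epsilon+\delta_2(s))$, where $c(m)>0$ depends only on $m$.*

*Proof.* Let $t=s-r+1$, and use (12) with an index $j$ that maximizes $(R_j/t)^{1/j}$. Put $L=\lceil2(2j+1+t/b)\rceil$. Then

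$$bL\le3r+2t\le4s,\qquad L\le4m+2^{m+2}\,t/R_j .$$

Let $\delta=c\,\delta_2(s)$. For $c>0$ small enough in terms of $m$, these inequalities and the definition of $\delta_2$ give

$$\delta\le\frac{\lambda\epsilon}{2\kappa}L^{-1/j},\qquad bL\,(6\delta)^{j'}(\delta/\lambda)^j\le\frac12,\qquad\delta\le\min\Big\{\frac18,\ \frac12r^{-1/(m-1)}\Big\}. \tag{13}$$

By the first inequality and (P1), there is a $\delta$-separated set $Y\subseteq\frac\epsilon{2\kappa}E$ with $L$ points.

Choose the offsets independently and uniformly in $\lambda B^j$. Call a cloud point *bad* if it is at distance less than $\delta$ from another cloud. If $j'=0$, there is one cloud and no point is bad.

Suppose that $j'\ge1$. Clouds $i$ and $l$ can contain points less than $\delta$ apart only if $\|\bar v_i-\bar v_l\|<2\delta$. For fixed $i$, no $l\ne i$ satisfies this if $2\delta\le\sigma$. Otherwise, comparing volumes shows that at most $(1+4\delta/\sigma)^{j'}\le b(6\delta)^{j'}$ indices do. Two given points of different clouds are less than $\delta$ apart with probability at most $(\delta/\lambda)^j$. By (13), each point is therefore bad with probability at most $\frac12$.

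For some choice of offsets, at least $bL/2\ge(2j+1)b+t$ cloud points are not bad. Together with the padding vectors, they give at least $r+t=s+1$ plausible columns. These are $\delta$-separated, by the last inequality in (13). Thus $\delta^*(s)\ge\max\{\epsilon,\delta/2\}$. □

The same construction shows that model (2) is minimax optimal for all $D_p$ simultaneously, up to factors depending on $m$.

**Theorem 6.** *Assume (1) and $r\ge3$. There is a matrix $\tilde X$ satisfying Asm. 1 for two matrices $W^+$ and $W^-$ such that, for every $\hat W\in\mathbb R^{m\times r}$ and $1\le p\le\infty$,*

$$\max_\pm D_p(W^\pm,\hat W)\ge\frac16\,(2^{-m-1}R_1)^{1/p}\,\frac\epsilon\kappa .$$

*Proof.* Use (12) with $j=1$, zero offsets and $Y=\{y,-y\}$, where $y=\frac{\lambda\epsilon}{2\kappa}e_1$. Then $\frac{\epsilon}{6\kappa}\le\|y\|\le\frac1{16}$. Let $W^\pm$ use the point $\pm y$ in every cloud.

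Each of the $b$ cloud columns of $W^+$ differs by $2\|y\|$ in its first coordinate from every cloud column of $W^-$. It is also at distance at least $\frac18\ge2\|y\|$ from $F$. Hence $D_p(W^+,W^-)\ge2\|y\|\,b^{1/p}$. The result follows from the triangle inequality for $D_p$. □

## 5. CONCLUSION

Under (1), we have determined how the best possible error in separable SSMF decreases with the number of selected columns. When $r\le2^{m-1}$, the order $\epsilon/\kappa$ obtained in [1] remains optimal for all lists of length polynomial in $r$. In fixed dimension, only a limited number of vertices can be poorly determined. This makes extra columns more useful and gives a sharp bound on the total error of the combinatorial model.

Our constants for $r>2^{m-1}$, and those for the criteria $D_p$, depend on $m$, and their best dependence is open. It would also be useful to know how the trade-off changes under random noise.
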